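\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage,hyperref}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\Ms}[1]{\mathcal{M}[#1]}
\newcommand{\bind}{\mathbin{>\!\!>\!\!=}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\El}{\mathsf{El}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\rec}{\mathsf{rec}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\inl}{\mathrm{inl}\,}
\newcommand{\inr}{\mathrm{inr}\,}
\newcommand{\MLTT}{\mathrm{MLTT}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
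\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dialectica for dependent types\\ and reverse covariant differentiation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the simply typed $\lambda$-calculus, Barbarossa gave a logical relation between Dialectica and reverse differentials in models of classical Differential Linear Logic. We prove a theorem of this form for intensional Martin-L\"of type theory with $\Pi$, $\Sigma$, identity types, natural numbers and one universe. Types denote families with a connection in a presheaf topos. At all types, the backward part of the Dialectica transform of a term is related to its reverse \emph{covariant} derivative, provided this holds for the constants. The category in which the constants live needs neither exponentials nor duals. If it is a small Cartesian reverse differential category, or a small Cartesian reverse tangent category, we obtain the reverse derivative of every program between ground types. If the constants are submersions of manifolds, with arbitrary Ehresmann connections, and smooth sections of them, we obtain the transposed covariant derivative of every such program.
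\end{abstract}

\section{Introduction}

\paragraph*{Reverse differentiation and connections}

A smooth map $f:M\to N$ pulls a covector at $f(x)$ back to a covector at $x$. This is its reverse differential, axiomatised by Cartesian reverse differential categories \cite{RDC} and by reverse tangent categories \cite{RTC}. A term of a dependent type is instead a section $s$ of a family $E\to M$, and its values lie in different fibres. To compare them one chooses a connection, which gives the covariant derivative $\nabla s$. We call the transpose of $\nabla s$ the \emph{reverse covariant derivative} of $s$. For a constant family with the trivial connection it is the reverse differential.

\paragraph*{Dialectica and its links with differentiation}

In P\'edrot's presentation \cite{Ped14} of G\"odel's Dialectica \cite{Godel}, a type $A$ has witnesses $W(A)$ and counters $C(A)$. A term $t$ gives a witness $t^\bullet$ and, for each free variable $x$, a map $t_x$ from counters of $t$ to multisets of counters of $x$. Kerjean and P\'edrot \cite{KP} showed that $t_x$ performs reverse differentiation, by relating it to the differential $\lambda$-calculus.

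Barbarossa's main theorem \cite[Theorem 2.6]{Bar} is a categorical version of this result. It concerns simply typed terms and a model of classical Differential Linear Logic, and it assumes ground relations closed under a list of rules. It says that, on related arguments, $t^\bullet$ is related to the denotation of $t$, and $t_x$ to the dual of its pushforward. His paper ends by asking for a version in reverse differential categories, for a version with dependent types, and for a framework that includes smooth manifolds. It also suggests, by an example of Powell, that quantifiers and substitution of equals may break the correspondence.

\paragraph*{This paper}

We address the three questions with one theorem, whose content is that \emph{Dialectica for dependent types computes reverse covariant derivatives}.

Here is why connections appear. Dialectica presents a counter of the context $x:M,\,e:E(x)$ as a pair, made of counters for $x$ and counters for $e$. Geometry only provides an exact sequence
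\[0\to T^*_xM\to T^*_eE\to T^*_e(E_x)\to 0 .\]
Reading such pairs as covectors on $E$, linearly and smoothly, means splitting this sequence, and a splitting is an Ehresmann connection. The work is to carry connections through all the type formers, and to show that Dialectica differentiates with respect to the resulting ones.

In Section~\ref{sec:main} we build a model of type theory out of families with connection (Proposition~\ref{prop:model}). We then prove the logical relation, at all types, for any correct interpretation of the constants (Theorem~\ref{th:main}). The ground relations need no closure conditions, and the connections need not be flat.

In Section~\ref{sec:cat} the constants are the objects and arrows of a small category with a reverse derivative, closed or not. Between ground types the theorem becomes an equation. In the closed case it gives a relation at all simple types inside the category, and this covers the models of \cite{Bar} (Corollary~\ref{cor:cat}).

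In Section~\ref{sec:man} the constants are submersions with Ehresmann connections and their smooth sections. We get equations for programs between ground types (Corollary~\ref{cor:man}) and for functionals of a section (Corollary~\ref{cor:sections}).

The scope has three limits. The language is total and has no definitional equations between constants. We construct non-constant ground families for manifolds, but not for arbitrary tangent categories. Finally, as in \cite{KP,Bar}, the statement at higher types is a logical relation, so it concerns only those arguments that have a witness.

\begin{note}[Related works]
The transformation itself is not new. Dialectica was extended to dependent types by P\'edrot \cite{Ped15} and by Moss and von Glehn \cite{MvG}, and we use a multiset version of it.

The closest correctness theorems in automatic differentiation are those for CHAD \cite{Vak,VS}. They have been extended to sums and (co)inductive types \cite{LV} and to iteration \cite{LPV}; see also \cite{LSV}. In those works dependent types occur in the \emph{target} language, the source is not dependently typed, and the ground types are Euclidean. We do not treat coinduction or iteration. Proving differentiation correct by gluing is the method of \cite{HSV}. We know of no earlier correctness theorem with a dependently typed source, and of no earlier link between Dialectica and connections.

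We borrow several tools. Connections as transport between infinitesimal neighbours come from synthetic differential geometry \cite{Kock10}, and our relation $\approx$ plays the role of infinitesimal closeness in \cite{Che}. The formulas for $\Pi$, $\Sigma$ and $\sJ$ are modelled on the groupoid model \cite{HS98}, although our transport is not functorial and our terms need not respect it. Transport on the universe is defined by recursion on codes, as in \cite{AMS}. The proof-relevant relations are in the style of \cite{KHS}. Definition~\ref{def:cot} is a variant of the first-order structures of \cite{CCGZ}.
\end{note}

\begin{note}
We assume familiarity with categories with families \cite{Hof}. We write $\Gamma.A$ for context extension, $\pi$ for projections, $\var$ for the last variable, $A[\sigma]$ and $t[\sigma]$ for substitution, and $\langle\sigma,t\rangle$ for an extended substitution.
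\end{note}

\section{Dialectica and reverse covariant differentiation}\label{sec:main}

\begin{note}
We fix the topos $\cE$ of presheaves on a small category. We use its standard model of extensional type theory \cite{Hof}, where constructions on families commute strictly with reindexing. We reason constructively in its internal language, and say ``set'' for an object or a fibre of a family. We write $\cU$ for the universe of small sets obtained from a Grothendieck universe containing the site \cite{HS97}.

The set $\Ms X$ of finite multisets is the free commutative monoid on $X$, with singletons $[c]$. If $k$ maps $X$ to a commutative monoid, $m\bind k$ is the value at $m$ of its additive extension.
\end{note}

\paragraph*{Dialectica for dependent types}

The source language $\MLTT$ has the following types:
\begin{itemize}
\item $\Pi$- and $\Sigma$-types, with $\beta$ and $\eta$;
\item intensional identity types, with eliminator $\sJ$;
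\item natural numbers $\sN$, with dependent eliminator $\rec$;
\item a universe $(\sU,\El)$ with codes for all of the above, which $\El$ decodes strictly.
\end{itemize}
A \emph{signature} is a sequence of type and term constants, each declared in a context over the previous ones. A \emph{model} is a category with families carrying this structure. The syntax is initial among models with an interpretation of the constants \cite{Cart}, so a translation is given by a model.

Recall that $\Pi$-types amount to a natural bijection $\lambda$ between terms of $B$ in $\Gamma.A$ and terms of $\Pi(A,B)$ in $\Gamma$. Similarly, $\Sigma$-types amount to a natural bijection given by pairing. We write $\sr:\Gamma.A\to\Gamma.A.A.\Id$ for the reflexivity substitution. If $P$ is a type over its codomain and $t$ is a term of $P[\sr]$, then $\sJ(t)$ is a term of $P$ with $\sJ(t)[\sr]=t$.

\begin{definition}\label{def:dial}
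The \emph{Dialectica model} is as follows.
\begin{itemize}
\item A context is a set $W_\Gamma$ with a commutative monoid $L_\Gamma(g)$ for each $g\in W_\Gamma$. The empty context is $(1,0)$.
\item A substitution $\Delta\to\Gamma$ is a map $\sigma^\bullet:W_\Delta\to W_\Gamma$ with additive maps $\sigma^\circ(g):L_\Gamma(\sigma^\bullet g)\to L_\Delta(g)$.
\item A type consists of sets $W_A(g)$, and sets $C_A(g,w)$ for $w\in W_A(g)$.
\item A term consists of elements $t^\bullet(g)\in W_A(g)$ and maps $t^\circ(g):C_A(g,t^\bullet g)\to L_\Gamma(g)$.
\item $W_{\Gamma.A}=\sum_gW_A(g)$ and $L_{\Gamma.A}(g,w)=L_\Gamma(g)\times\Ms{C_A(g,w)}$.
\end{itemize}
The $\bullet$-parts of the structural operations are the usual ones, and
\[t[\sigma]^\circ c=\sigma^\circ(t^\circ c),\quad \pi^\circ l=(l,0),\quad \var^\circ c=(0,[c]),\quad \langle\sigma,t\rangle^\circ(l,m)=\sigma^\circ l+(m\bind t^\circ).\]
The type and term formers are in Figure~\ref{fig:dial}.
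\end{definition}

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.96\textwidth}\small
\[\begin{array}{l|l|l}
 & W & C\\ \hline
\Pi(A,B) & \langle F^1,F^2\rangle\text{ with }F^1\in\prod_wW_B(w), & \sum_wC_B(w,F^1w)\\
 & F^2\in\prod_w\big(C_B(w,F^1w)\to\Ms{C_A(w)}\big) & \\
\Sigma(A,B) & (w,w')\in\sum_wW_B(w) & C_A(w)+C_B(w,w')\\
\Id_A(t,u) & \{*\mid t^\bullet=u^\bullet\} & \emptyset\\
\sN & \bN & \emptyset\\
\sU & \sum_{W\in\cU}(W\to\cU) & \emptyset
\end{array}\]
\[\begin{array}{ll}
(\lambda t)^\bullet=\langle\lambda w.\,t^\bullet(w),\ \lambda w.\,t_x(w)\rangle & (\lambda t)^\circ(w,c)=t_\Gamma(w)(c)\\
\langle t,u\rangle^\bullet=(t^\bullet,u^\bullet) & \langle t,u\rangle^\circ(\inl c)=t^\circ c,\quad\langle t,u\rangle^\circ(\inr c)=u^\circ c\\
\sJ(t)^\bullet(w,w,*)=t^\bullet(w) & \sJ(t)^\circ(w,w,*)(c)=(t^\circ(w)(c),0,0)\\
\rec^\bullet(0)=z^\bullet & \rec^\circ(0)=z^\circ\\
\rec^\bullet(n+1)=s^\bullet(n,\rec^\bullet n) & \rec^\circ(n+1)(c)=l+(m\bind\rec^\circ(n))
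\end{array}\]
\end{minipage}}
\caption{Dialectica for $\MLTT$, with the argument $g\in W_\Gamma$ omitted. For $\lambda$, we write $t^\circ=(t_\Gamma,t_x)$. For $\rec$, the terms $z,s$ are the base and the step, $L_{\Gamma.\sN}$ is identified with $L_\Gamma$, and $(l,m)=s^\circ(n,\rec^\bullet n)(c)$.}
\label{fig:dial}
\end{figure}

This is a model. The universal property of $\Gamma.A$ holds because $\mathcal M$ is free and products of commutative monoids are biproducts. The clauses for $\lambda$ and pairing are natural bijections. The rule for $\sJ$ holds because $\sr^\circ(l,m,m',0)=(l,m+m')$. The clauses for $\rec$ are its computation rules. A term of $\sU$ is the same thing as a type with small $W$ and $C$, which defines $\El$ and the codes.

In a context $x_1:A_1,\dots,x_n:A_n$, the map $t^\circ$ is a tuple $(t_{x_1},\dots,t_{x_n})$ of maps into multisets. Application, obtained by inverting $\lambda$, satisfies
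\[(tu)^\circ c=t^\circ(u^\bullet,c)+\big(t^{\bullet2}(u^\bullet)(c)\bind u^\circ\big).\]
So on simple types we have the transformation of \cite[Figure 1]{Bar}, read in $\cE$.

\paragraph*{Covectors and connections}

\begin{note}
We fix a small family of \emph{probes}. A probe is a pointed set $(D,0)$, such that every map $D\to\bN$ is constant, together with a commutative monoid $K$. The guiding example is $D=\{d\in\bR\mid d^2=0\}$ with $K=\bR$. We omit the index of the probe; all paths in one formula use the same probe.

A \emph{path} at $x\in X$ is a map $p:D\to X$ with $p0=x$. A \emph{square} at $x$ is a map $s:D\times D\to X$ with $s(0,0)=x$. A \emph{covector} $\varphi$ at $x$ assigns to each path $p$ at $x$ an element $\varphi(p)\in K$. It must vanish on constant paths and satisfy, for each square at $x$,
\begin{equation}\label{eq:leib}
\varphi(d\mapsto s(d,d))=\varphi(s(-,0))+\varphi(s(0,-)).
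\end{equation}
Covectors form a commutative monoid $T^*_xX$. They pull back additively by $(f^*\varphi)(p)=\varphi(f\circ p)$, and the pullback along a constant map is zero.

Let $\approx$ be the least equivalence relation on $X$ with $p0\approx pd$ for all paths $p$ and all $d\in D$. Every map preserves $\approx$. A path or square that meets the class $\cl(x)$ lies in it. Hence any two elements of $\cl(x)$ are equivalent within $\cl(x)$, and covectors can be pulled back along maps defined only on $\cl(x)$. A path in a finite disjoint sum stays in one summand, and $T^*_n\bN=0$.
\end{note}

\begin{definition}
A \emph{connection} on a family $A$ over $\Gamma$ consists of maps $\tau_{\gamma,\delta}:A(\gamma)\to A(\delta)$, for $\gamma\approx\delta$, such that:
\begin{itemize}
\item[(C1)] $\tau_{\gamma,\gamma}$ is the identity;
\item[(C2)] $\tau_{p_2d,\,p_3d}\circ\tau_{p_1d,\,p_2d}=\tau_{p_1d,\,p_3d}$ for all paths $p_1,p_2,p_3$ at a common point and all $d\in D$.
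\end{itemize}
The \emph{reverse covariant derivative} of a section $t$ at $\gamma$ is
\[Rt(\gamma):T^*_{t(\gamma)}A(\gamma)\to T^*_\gamma\Gamma,\qquad Rt(\gamma)\varphi=\big(\delta\mapsto\tau_{\delta,\gamma}\,t(\delta)\big)^*\varphi .\]
\end{definition}

Connections are reindexed by $\tau^{A[\sigma]}_{\gamma,\delta}=\tau^A_{\sigma\gamma,\sigma\delta}$. A constant family has the \emph{trivial} connection, made of identities, and then $Rt=t^*$. Taking some of the paths in (C2) to be constant shows that $\tau_{p0,pd}$ and $\tau_{pd,p0}$ are mutually inverse. The same $d$ occurs throughout (C2), which is why the axiom allows curvature (Lemma~\ref{lm:ehr}).

At a point $(\gamma,a)$ of the total space $\Gamma.A$ we have three maps,
\[h(\delta)=(\delta,\tau_{\gamma,\delta}a),\qquad i(b)=(\gamma,b),\qquad\theta(\delta,b)=\tau_{\delta,\gamma}b,\]
defined on $\cl(\gamma)$, $A(\gamma)$ and $\cl(\gamma,a)$ respectively. Since $h$ preserves $\approx$,
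\begin{equation}\label{eq:hor}
(\gamma,a)\approx(\delta,\tau_{\gamma,\delta}a)\quad\text{whenever }\gamma\approx\delta .
\end{equation}
For a covector $\omega$ at $(\gamma,a)$, put $\omega^h=h^*\omega$ and $\omega^v=i^*\omega$.

\begin{lemma}[Splitting and chain rule]\label{lm:split}
The map $\omega\mapsto(\omega^h,\omega^v)$ is an isomorphism $T^*_{(\gamma,a)}(\Gamma.A)\cong T^*_\gamma\Gamma\times T^*_aA(\gamma)$, with inverse $(\xi,\varphi)\mapsto\pi^*\xi+\theta^*\varphi$. Moreover,
\[R(t[\sigma])\varphi=\sigma^*(Rt\,\varphi),\qquad R(\var)\varphi=\theta^*\varphi,\qquad\langle\sigma,t\rangle^*\omega=\sigma^*\omega^h+Rt\,\omega^v .\]
\end{lemma}
\begin{proof}
The maps $\pi h$ and $\theta i$ are identities, $\pi i$ is constant, and $\theta h$ is constant along paths at $\gamma$. So $\pi^*\xi+\theta^*\varphi$ has components $(\xi,\varphi)$.

Conversely, let $q$ be a path at $(\gamma,a)$, put $p=\pi q$, and consider the square
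\[s(d,e)=\big(pd,\ \tau_{\gamma,pd}\,\theta(qe)\big).\]
Its diagonal is $q$, and its edges are $h\pi q$ and $i\theta q$. By \eqref{eq:leib}, $\omega=\pi^*\omega^h+\theta^*\omega^v$.

The first two formulas hold by definition. The third follows by pulling this decomposition back along $\langle\sigma,t\rangle$.
\end{proof}

We now equip the type formers with connections. For $A$ over $\Gamma$ and $B$ over $\Gamma.A$, the families $\Sigma(A,B)$ and $\Pi(A,B)$ are the usual ones. Using \eqref{eq:hor}, we set
\begin{align*}
\tau^\Sigma_{\gamma,\delta}(a,b)&=\big(\tau_{\gamma,\delta}a,\ \tau^B_{(\gamma,a),(\delta,\tau_{\gamma,\delta}a)}b\big),\\
(\tau^\Pi_{\gamma,\delta}f)(a')&=\tau^B_{(\gamma,\tau_{\delta,\gamma}a'),(\delta,a')}\,f(\tau_{\delta,\gamma}a').
\end{align*}
The type $\sN$ is the constant family $\bN$. The identity type is infinitesimal closeness, and it is eliminated by transport:
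\[\Id(\gamma,a,b)=\{*\mid a\approx b\text{ in }A(\gamma)\},\qquad \sJ(t)(\gamma,a,b,*)=\tau^P_{\sr(\gamma,a),(\gamma,a,b,*)}\,t(\gamma,a).\]
The last transport is defined because the map $b\mapsto(\gamma,a,b,*)$ on $\cl(a)$ preserves $\approx$. Equality would not do here: in the guiding example $(0,0)\approx(0,d)$, so equality on $\bR$ has no connection.

\begin{proposition}\label{prop:model}
Sets, families with a connection, and arbitrary sections form a model of $\MLTT$ with these type formers. Given a small family $G$ with a connection over a small set $Z$, the universe can be chosen with a map $z:Z\to\sU$ such that $\El[z]=G$.
\end{proposition}

The proof is in the Appendix. We call this the \emph{geometric model}, and write $\sem-$ for interpretation in it. The family $G$, which may be empty, serves to give codes to ground types.

\begin{lemma}\label{lm:rules}
The following hold in the geometric model.
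\begin{enumerate}
\item[(a)] Let $t$ be a section of $B$ over $\Gamma.A$. Regard $f=(\lambda t)(\gamma)$ as a section of $B(\gamma,-)$ over $A(\gamma)$, and let $\omega=Rt(\gamma,a)\varphi$. Then
\[\omega^v=Rf(a)\varphi,\qquad\omega^h=R(\lambda t)(\gamma)(\ev_a^*\varphi).\]
\item[(b)] With $\pi$ and $\theta$ taken for the family $B(\gamma,-)$ over $A(\gamma)$,
\[R\langle t,u\rangle(\gamma)(\pi^*\varphi)=Rt(\gamma)\varphi,\qquad R\langle t,u\rangle(\gamma)(\theta^*\psi)=Ru(\gamma)\psi .\]
\item[(c)] With $\pi:\Gamma.A.A.\Id\to\Gamma.A$, we have $R(\sJ(t))(\sr(\gamma,a))\varphi=\pi^*\big(Rt(\gamma,a)\varphi\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first equation is the definition of $Rf$. Both sides of the second are the pullback of $\varphi$ along
\[\delta\mapsto\tau^B_{h(\delta),(\gamma,a)}\,t(h(\delta))=\big(\tau^\Pi_{\delta,\gamma}(\lambda t)(\delta)\big)(a).\]

(b) The first equation follows from the first component of $\tau^\Sigma$. For the second, let $p$ be a path at $\gamma$. Put $a=t(\gamma)$, $q_1d=(pd,t(pd))$ and $q_2d=(\gamma,\tau_{pd,\gamma}t(pd))$. Both $q_1$ and $q_2$ are paths at $(\gamma,a)$. The left side, evaluated at $p$, is the value of $\psi$ on
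\[d\mapsto\tau^B_{q_2d,(\gamma,a)}\,\tau^B_{q_1d,q_2d}\,u(pd)=\tau^B_{q_1d,(\gamma,a)}\,u(pd),\]
where we used (C2). This is the right side, because $u$ is a section of $B[\langle\mathrm{id},t\rangle]$.

(c) Let $q$ be a path at $o=\sr(\gamma,a)$. Then $q'=\sr\pi q$ is also a path at $o$, and (C2) gives
\[\tau_{qd,o}\,\sJ(t)(qd)=\tau_{qd,o}\,\tau_{q'd,qd}\,t(\pi qd)=\tau_{q'd,o}\,t(\pi qd).\]
As $t$ is a section of $P[\sr]$, applying $\varphi$ to this path gives the claim.
\end{proof}

\paragraph*{Relating Dialectica and reverse covariant derivatives}

Because of the universe, the relation between witnesses and points must be proof-relevant. We call its proofs \emph{certificates}, and write $\rho:g\sim\gamma$ for a certificate.

\begin{definition}\label{def:cert}
A \emph{certified} context, type, substitution or term is a pair of such items, one in the Dialectica model and one in the geometric model, with the following extra data.
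\begin{itemize}
\item A context has a set of certificates $\rho:g\sim\gamma$ for each $g\in W_\Gamma$ and $\gamma\in\Gamma$. For each $\rho$ it has a submonoid ${\bowtie_\rho}\subseteq L_\Gamma(g)\times T^*_\gamma\Gamma$.
\item A type has, for each $\rho:g\sim\gamma$, $w\in W_A(g)$ and $a\in A(\gamma)$, a set of certificates $\kappa:w\sim_\rho a$. For each $\kappa$ it has a relation ${\rhd_\kappa}\subseteq C_A(g,w)\times T^*_aA(\gamma)$. We write $\bowtie_\kappa$ for the submonoid of $\Ms{C_A(g,w)}\times T^*_aA(\gamma)$ generated by the pairs $([c],\varphi)$ with $c\rhd_\kappa\varphi$.
\item A substitution has certificates $\sigma^\sharp\rho:\sigma^\bullet g\sim\sigma\gamma$, such that $l\bowtie_{\sigma^\sharp\rho}\xi$ implies $\sigma^\circ(g)l\bowtie_\rho\sigma^*\xi$.
\item A term has certificates $t^\sharp\rho:t^\bullet g\sim_\rho t\gamma$, such that
\begin{equation}\label{eq:good}
c\rhd_{t^\sharp\rho}\varphi\quad\text{implies}\quad t^\circ(g)c\ \bowtie_\rho\ Rt(\gamma)\varphi .
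\end{equation}
\end{itemize}
The empty context has one certificate. The certificates of $\Gamma.A$ are the pairs $(\rho,\kappa)$, and
\[(l,m)\bowtie_{(\rho,\kappa)}\omega\quad\text{iff}\quad l\bowtie_\rho\omega^h\ \text{ and }\ m\bowtie_\kappa\omega^v .\]
Types are reindexed along $\sigma^\sharp$.
\end{definition}

\begin{definition}\label{def:lift}
Over a fixed $\rho:g\sim\gamma$, the type formers are certified as follows.
\begin{description}
\item[$\Pi(A,B)$.] A certificate of $F\sim f$ is a function $F^\sharp$ sending each $\kappa:w\sim_\rho a$ to a certificate $F^\sharp\kappa:F^1w\sim_{(\rho,\kappa)}f(a)$, such that
\[c\rhd_{F^\sharp\kappa}\varphi\quad\text{implies}\quad F^2(w)(c)\bowtie_\kappa Rf(a)\varphi .\]
The relation $\rhd$ consists of the pairs $((w,c),\ev_a^*\varphi)$ with $c\rhd_{F^\sharp\kappa}\varphi$ for some $\kappa:w\sim_\rho a$.
\item[$\Sigma(A,B)$.] A certificate of $(w,w')\sim(a,b)$ is a pair of $\kappa:w\sim_\rho a$ and $\kappa':w'\sim_{(\rho,\kappa)}b$. The relation $\rhd$ consists of the pairs $(\inl c,\pi^*\varphi)$ with $c\rhd_\kappa\varphi$, and the pairs $(\inr c,\theta^*\psi)$ with $c\rhd_{\kappa'}\psi$.
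\item[$\Id$.] Over $\kappa:w\sim_\rho a$ and $\kappa':w'\sim_\rho b$, the set of certificates is $\{*\mid(w,a,\kappa)=(w',b,\kappa')\}$.
\item[$\sN$.] The set of certificates of $n\sim n'$ is $\{*\mid n=n'\}$.
\item[$\sU$.] A certificate of $(W,C)\sim u$ consists of small sets of certificates $\kappa:w\sim a$, for $w\in W$ and $a\in\El(u)$, and relations ${\rhd_\kappa}\subseteq C(w)\times T^*_a\El(u)$.
\end{description}
The last three types have no counters, so their $\rhd$ is empty.
\end{definition}

A \emph{certified interpretation} of a signature assigns to each constant, in turn, a certified type or term fitting its declaration. The relations for a type constant are arbitrary. For a term constant, \eqref{eq:good} says that it comes with its correct derivative. Sections~\ref{sec:cat} and~\ref{sec:man} construct such interpretations.

\begin{theorem}\label{th:main}
Fix a family of probes and a certified interpretation of a signature. Definitions~\ref{def:cert} and~\ref{def:lift} then certify every context, type, substitution and term of $\MLTT$, over its Dialectica transform and its geometric denotation. In particular, for every term $\Gamma\vdash t:A$ and every $\rho:g\sim\gamma$:
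\begin{enumerate}
\item there is a certificate $t^\sharp\rho:\ t^\bullet(g)\sim_\rho\sem t(\gamma)$;
\item if $c\rhd_{t^\sharp\rho}\varphi$, then $t^\circ(g)(c)\ \bowtie_\rho\ R\sem t(\gamma)\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that certified items form a model whose projections to the two other models preserve all the structure strictly. The theorem then follows from initiality.

The $\sharp$-parts of the operations will be the usual composition, abstraction, pairing and recursion on sets. They therefore satisfy the required equations, and the other two parts satisfy them in their own models. Definition~\ref{def:lift} is given pointwise in $\rho$, so it commutes with substitution. What remains is to check the conditions on counters.

\begin{description}
\item[Case of substitutions and variables.]
Identities and composites of certified substitutions are certified, as is the map to the empty context. The term $t[\sigma]$ is certified by the first formula of Lemma~\ref{lm:split}.

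The covectors $\pi^*\xi$ and $R(\var)\varphi$ have components $(\xi,0)$ and $(0,\varphi)$. These match $\pi^\circ l=(l,0)$ and $\var^\circ c=(0,[c])$, so $\pi$ and $\var$ are certified.

If $t$ satisfies \eqref{eq:good} at $\rho$, then
\begin{equation}\label{eq:bind}
m\bowtie_{t^\sharp\rho}\varphi\quad\text{implies}\quad(m\bind t^\circ)\bowtie_\rho Rt\,\varphi .
\end{equation}
Indeed, the pairs satisfying the conclusion form a submonoid that contains the generators. Now let $(l,m)\bowtie\omega$. By \eqref{eq:bind} and the condition on $\sigma$,
\[\sigma^\circ l+(m\bind t^\circ)\ \bowtie_\rho\ \sigma^*\omega^h+Rt\,\omega^v .\]
The right side is $\langle\sigma,t\rangle^*\omega$ by Lemma~\ref{lm:split}. So $\langle\sigma,t\rangle$ is certified. This check at $\rho$ uses \eqref{eq:good} only at $\rho$.

\item[Case $\Pi$.]
Take a term $t$ of $B$ over $\Gamma.A$ in each of the two models, and a family of certificates $t^\sharp(\rho,\kappa)$. Put $f=(\lambda t)(\gamma)$. By Lemma~\ref{lm:rules}(a), condition \eqref{eq:good} for $t$ says that, whenever $c\rhd_{t^\sharp(\rho,\kappa)}\varphi$,
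\[t_x(g,w)c\bowtie_\kappa Rf(a)\varphi\qquad\text{and}\qquad t_\Gamma(g,w)c\bowtie_\rho R(\lambda t)(\gamma)(\ev_a^*\varphi).\]
The first half says exactly that $\kappa\mapsto t^\sharp(\rho,\kappa)$ is a certificate of $(\lambda t)^\bullet g\sim f$. The second half is exactly \eqref{eq:good} for $\lambda t$. So $\lambda$ lifts to a natural bijection between certified terms.

\item[Case $\Sigma$.]
By Lemma~\ref{lm:rules}(b), condition \eqref{eq:good} for $\langle t,u\rangle$ on the counters $\inl c$ is \eqref{eq:good} for $t$. On the counters $\inr c$ it is \eqref{eq:good} for $u$. So pairing lifts to a natural bijection.

\item[Case $\Id$.]
Reflexivity has the certificate $*$ and no counters. Every certificate of $\Gamma.A.A.\Id$ has the form $(\rho,\kappa,\kappa,*)=\sr^\sharp(\rho,\kappa)$, and lies over $\sr^\bullet(g,w)$ and $\sr(\gamma,a)$. At these points $\sJ(t)$ takes the same values as $t$ in both models. We may thus set $\sJ(t)^\sharp(\rho,\kappa,\kappa,*)=t^\sharp(\rho,\kappa)$.

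There we have $\sJ(t)^\circ c=\pi^\circ(t^\circ c)$ by definition, and $R(\sJ(t))\varphi=\pi^*(Rt\,\varphi)$ by Lemma~\ref{lm:rules}(c). Since $t$ and $\pi$ are certified, \eqref{eq:good} follows.

\item[Case $\sN$.]
Zero and successor have the certificate $*$ and no counters. Since $\Ms\emptyset=0$ and $T^*_n\bN=0$, the monoids $L$, $T^*$ and $\bowtie$ of $\Gamma.\sN$ at any $n$ are identified with those of $\Gamma$. The zero and successor substitutions act on them as identities. Set
\[\rec^\sharp(\rho,0)=z^\sharp\rho,\qquad\rec^\sharp(\rho,n+1)=s^\sharp(\rho,n,\rec^\sharp(\rho,n)).\]
We prove \eqref{eq:good} at $(\rho,n)$ by induction on $n$, using the computation rules in both models. At $0$ it is \eqref{eq:good} for $z$. At $n+1$ it is \eqref{eq:good} for $s[\langle\mathrm{id},\rec\rangle]$ at $(\rho,n)$. By the first case, this follows from the condition for $s$ and the inductive hypothesis.

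\item[Case $\sU$.]
Condition \eqref{eq:good} is void here. So a certified term of $\sU$ is the same thing, naturally in $\Gamma$, as a map $u:\Gamma\to\sU$ together with a certified type that has geometric part $\El[u]$ and small sets of witnesses, counters and certificates. This defines $\El$.

Smallness is preserved by the clauses for $\Pi,\Sigma,\Id,\sN$. By Proposition~\ref{prop:model}, the geometric part of each resulting type is decoded from the corresponding geometric code. This defines the certified codes, and they decode strictly.\qedhere
\end{description}
\end{proof}

In a context $x_1:A_1,\dots,x_n:A_n$, iterating Lemma~\ref{lm:split} splits $R\sem t(\gamma)\varphi$ into \emph{partial} derivatives $R_j\sem t(\gamma)\varphi$. The $j$-th one varies $x_j$, fixes the earlier variables and transports the later ones. Since $\bowtie_\rho$ is defined componentwise, we get:

\begin{corollary}\label{cor:partial}
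In Theorem~\ref{th:main}, let $\rho=(\kappa_1,\dots,\kappa_n)$. If $c\rhd_{t^\sharp\rho}\varphi$, then $t_{x_j}(g)(c)\bowtie_{\kappa_j}R_j\sem t(\gamma)\varphi$ for every $j$.
\end{corollary}

\section{Dialectica and reverse differential categories}\label{sec:cat}

Let $\bX$ be a small category with finite products, and let $\cE$ be its presheaf topos. We identify the objects of $\bX$ with representables.

\begin{definition}\label{def:cot}
A \emph{cotangent structure} on $\bX$ gives, for each object $A$, a family of small commutative monoids $\Omega_A(a)$ over $A$ in $\cE$. It also gives, functorially in arrows $f:A\to B$, additive maps $f^*:\Omega_B(fa)\to\Omega_A(a)$. We require that $\Omega_1=0$, and that $(\xi,\eta)\mapsto\pi_1^*\xi+\pi_2^*\eta$ be a bijection $\Omega_A(a)\times\Omega_B(b)\to\Omega_{A\times B}(a,b)$.
\end{definition}

There are three sources of examples.
\begin{itemize}
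\item In a Cartesian reverse differential category \cite{RDC}, take $\Omega_A(a)=A$ and $f^*\xi=R[f](a,\xi)$. The requirements follow from additivity in $\xi$, the chain rule, and the axioms for identities and projections.
\item In the coKleisli category of a model of classical Differential Linear Logic, take $\Omega_A(a)=A^\perp$, and let $f^*$ be the dual of the pushforward, as in \cite[Section 3]{Bar}. Duality sends the projections of a biproduct to its injections.
\item Call a reverse tangent category \cite{RTC} \emph{Cartesian} if it has finite products preserved by the tangent functor. Take for $\Omega_A(a)$ the fibre of $T^*A$ at $a$. Among bundles over $A\times B$, the bundle $T(A\times B)$ is the product of the pullbacks of $TA$ and $TB$. The involution turns this product into a coproduct. That coproduct is a biproduct, because linear bundle maps can be added. The same argument for the empty product gives $\Omega_1=0$.
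\end{itemize}

\begin{lemma}\label{lm:probes}
Given a cotangent structure, there are probes for which each $\Omega_A(a)$ is a submonoid of $T^*_aA$. These submonoids are stable under pullback along all elements of the exponentials $B^A$ of $\cE$. Along arrows of $\bX$, this pullback is the given one.
\end{lemma}
\begin{proof}
We first extend $f^*$ to internal maps. At stage $Y$, an element of $B^A$ is an arrow $f:Y\times A\to B$. For $a:Y\to A$, pull back along this arrow at the point $\langle1_Y,a\rangle$, and keep the $A$-component. For $u:Y'\to Y$ and $f:Y\times A\to B$ we have
\[(u\times1)^*(\pi_1^*\xi+\pi_2^*\eta)=\pi_1^*u^*\xi+\pi_2^*\eta,\qquad\langle\pi_1,f\rangle^*(\pi_1^*\xi+\pi_2^*\eta)=\pi_1^*\xi+f^*\eta .\]
The first equation shows that the definition is natural in $Y$, and the second that it is functorial. It extends the given pullback. It vanishes on constant maps, since they factor through $1$.

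Take as probes all pairs $(A,a)$ with $A$ an object and $a\in A$, and let $K=\Omega_A(a)$. Maps $A\to\bN$ are constant, because $\bN^A(Y)=\bN(Y\times A)=\bN$.

For $\xi\in\Omega_B(b)$ put $\varphi_\xi(p)=p^*\xi$. For a square $s$, write $s^*\xi=\pi_1^*\eta_1+\pi_2^*\eta_2$. Its pullbacks to the diagonal and to the two edges are $\eta_1+\eta_2$, $\eta_1$ and $\eta_2$. So $\varphi_\xi$ is a covector. The map $\xi\mapsto\varphi_\xi$ is additive and commutes with pullback. It is injective because $\varphi_\xi(1_B)=\xi$.
\end{proof}

Take a signature of closed type constants naming objects of $\bX$, and term constants naming arrows $f:A_1\times\dots\times A_n\to B$. Interpret a type constant $A$ by
\[W_A=\sem A=A,\qquad C_A(a)=\Omega_A(a),\]
with the trivial connection. Let $\sim$ be equality, and let $\rhd$ be the inclusion of Lemma~\ref{lm:probes}. Then $m\bowtie\varphi$ holds iff $\varphi$ is the sum $\sum m$ of the multiset $m$.

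If $f^*\xi=\sum_j\pi_j^*\xi_j$, put $f^\bullet=\sem f=f$ and $f^\circ\xi=([\xi_1],\dots,[\xi_n])$. For trivial connections, the components of a covector are its restrictions to the axes. Here these are the $\xi_j$, so the interpretation is certified.

\begin{corollary}\label{cor:cat}
Let $\bX$ have a cotangent structure, and let $x_1:A_1,\dots,x_n:A_n\vdash t:B$ be a term over such a signature.
\begin{enumerate}
\item Suppose that the $A_j$ and $B$ are constants; the subterms of $t$ may use all of $\MLTT$. Then $t^\bullet=\sem t$ is an arrow $f$ of $\bX$, and $\sum t_{x_j}(\vec a)(\xi)$ is the $j$-th component of $f^*\xi$.
\item Suppose that $\bX$ is Cartesian closed and that $t$ is simply typed, with denotation $f$ in $\bX$. At simple types certificates are unique, and $\rhd$ and $\bowtie$ involve only elements of $\Omega$. If $w_j\sim a_j$ for all $j$, then $t^\bullet(\vec w)\sim f(\vec a)$. Moreover, $c\rhd\xi$ implies that $t_{x_j}(\vec w)(c)$ is $\bowtie$-related to the $j$-th component of $f^*\xi$.
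\end{enumerate}
\end{corollary}
\begin{proof}
For (1), Theorem~\ref{th:main}(1) gives $t^\bullet=\sem t$, which is an arrow by the Yoneda lemma. Then apply Corollary~\ref{cor:partial}.

For (2), the Yoneda embedding preserves products and exponentials, and simple types have trivial connections. So $\sem t=f$ and $R\sem t=f^*$. The claims on certificates and on $\Omega$ follow by induction on types, using Lemma~\ref{lm:probes} for $\ev_a$ and for the projections. Conclude by Theorem~\ref{th:main}(1) and Corollary~\ref{cor:partial}.
\end{proof}

\begin{remark}
In a model of Differential Linear Logic, part (2) gives the two conclusions of \cite[Theorem 2.6]{Bar}. The second appears in the form of his Corollary 2.7, and its form as a rule is obtained as in \eqref{eq:bind}. The relations are not literally his. Ours are constructed and range over generalised elements, whereas his are assumed at ground types and range over closed terms.
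\end{remark}

\section{Dialectica and manifolds}\label{sec:man}

\begin{note}
Now let $\cE$ be the presheaves on the dual of the category of $C^\infty$-rings $C^\infty(U)\otimes W$, with $U$ a manifold and $W$ a Weil algebra. This site has finite products. We use the following standard facts \cite{Dubuc,MR}.
\begin{itemize}
\item Manifolds embed fully and faithfully in $\cE$, preserving finite products and pullbacks of submersions.
\item The object $D=\{d\in\bR\mid d^2=0\}$ is representable, and $M^D\cong TM$ naturally in $M$.
\item An element of $M$ at stage $C^\infty(U)\otimes W$ has an underlying smooth map $U\to M$. The element lies in an open submanifold iff this map does. Locally on $U$ it is given by coordinates, on which smooth maps act by Taylor expansion. In particular $F(z+dz')=F(z)+dF'(z)z'$ for $d\in D$.
\end{itemize}
We take the single probe $D$, with $K=\bR$. Maps $D\to\bN$ are constant because $D$ is representable. Since $d$ is nilpotent, $\approx$-related elements of a manifold have the same underlying map.

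Paths are tangent vectors, and in a chart a square has the form $a+du+eu'+deu''$. So every ordinary cotangent vector defines a covector. This embeds the ordinary cotangent spaces in ours, compatibly with pullback.
\end{note}

Let $\pi:E\to M$ be a submersion, with vertical bundle $VE=\ker T\pi$. An \emph{Ehresmann connection} is a smooth linear projection $v:TE\to VE$. The covariant derivative of a section $s$ is $\nabla s=v\circ Ts$. Paths at $e$ in the fibre of $\pi$ are the elements of $V_eE$.

\begin{lemma}\label{lm:ehr}
For every Ehresmann connection $v$ there is a connection $\tau$ on the family of fibres of $\pi$ such that $\theta\circ q=v(q)$ for all paths $q$ in $E$. Hence $Rs(x)c=(\nabla_xs)^{\mathsf T}c$ for every section $s$ and every $c\in V^*_{s(x)}E$.
\end{lemma}
\begin{proof}
Choose a Riemannian metric on $M$. Let $\tau(e,y)$ be the endpoint of the horizontal lift from $e$ of the short geodesic from $\pi e$ to $y$. By smooth dependence of solutions of differential equations, $\tau$ is defined and smooth on an open neighbourhood of $\{(e,\pi e)\}$ in $E\times M$. If $\pi e\approx y$, then $(e,y)$ has the same underlying map as $(e,\pi e)$, so it lies in this neighbourhood. This defines the transport, and (C1) holds.

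In coordinates adapted to $\pi$, Hadamard's lemma gives
\[\tau_{x,y}a=a+H(x,y,a)(y-x)\]
with $H$ smooth. The horizontal vectors at $(x,a)$ are the $(u,H(x,x,a)u)$. For paths $p_kd=x+du_k$, the equation $d^2=0$ gives
\[\tau_{p_jd,\,p_kd}\,a=a+d\,H(x,x,a)(u_k-u_j).\]
Using $d^2=0$ again, two successive increments add up, which is (C2). Finally,
\[\theta(x+du,\,a+db)=a+d\big(b-H(x,x,a)u\big),\]
and this is the vertical projection of $(u,b)$.
\end{proof}

A \emph{ground type} is a type constant with arbitrary terms substituted for its variables. A \emph{ground context} is a context made of ground types. A \emph{geometric signature} declares all its constants in ground contexts, and gives ground types to its term constants. We interpret it as follows.
\begin{itemize}
\item A type constant in context $\Delta$ is a submersion $E\to\sem\Delta$ with an Ehresmann connection, and with $\tau$ from Lemma~\ref{lm:ehr}. Its witnesses are the points of the fibres, and $C(e)=V_e^*E$. The relation $\sim$ is equality, and $c\rhd\varphi$ means that $\varphi$ is the covector defined by $c$.
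\item A term constant is a smooth section $k=k^\bullet=\sem k$. We let $k^\circ(\gamma)c$ be the tuple of singletons formed by the components of $(\nabla_\gamma k)^{\mathsf T}c$.
\end{itemize}
The type constants may also be given codes in $\sU$. For this, let $G$ in Proposition~\ref{prop:model} be the disjoint union of all submersions with connection, one for each isomorphism class.

For a ground context, define recursively the cotangent vector denoted by a tuple of multisets:
\[|(l,m)|=\pi^*|l|+v^{\mathsf T}\Big(\sum m\Big).\]

\begin{corollary}\label{cor:man}
The interpretation of a geometric signature is well defined and certified. Let $\Gamma\vdash t:A$ be any term of $\MLTT$ over it, with $\Gamma$ and $A$ ground. Then $\sem\Gamma$ is a manifold, $\sem A$ is a submersion to it with an Ehresmann connection, $t^\bullet=\sem t$ is a smooth section, and
\[\big|t^\circ(\gamma)(c)\big|=(\nabla_\gamma t^\bullet)^{\mathsf T}c\qquad\text{for all }\gamma\in\sem\Gamma\text{ and }c\in C_A(\gamma,t^\bullet\gamma).\]
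If $A$ is a closed constant, the right side is the ordinary reverse differential of $t^\bullet$.
\end{corollary}
\begin{proof}
We show that every ground context $\Gamma$ has these three properties:
\begin{itemize}
\item $W_\Gamma=\sem\Gamma$ is a manifold;
\item $\sim$ is equality;
\item $l\bowtie\xi$ iff $\xi=|l|$.
\end{itemize}
We argue by induction on the signature, and then on the length of $\Gamma$. The empty context is clear.

Suppose that $\Gamma$ has these properties, and extend it by $\alpha[\sigma]$, where the constant $\alpha$ was declared in $\Delta$. The context $\Delta$ has the properties by the induction on the signature. Theorem~\ref{th:main} applied to $\sigma:\Gamma\to\Delta$ gives $\sigma^\bullet=\sem\sigma$, and this map is smooth by fullness. So in both models the extended context is the pullback of a submersion along a smooth map, and $\sim$ is equality on it. The reindexed $\tau$ corresponds to the pulled back Ehresmann connection. The description of $\bowtie$ then follows from Lemmas~\ref{lm:split} and~\ref{lm:ehr}.

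Thus each new type constant is declared over a manifold. Each new term constant satisfies \eqref{eq:good}, by its definition and Lemma~\ref{lm:ehr}. The statements on $t$ are now the two parts of Theorem~\ref{th:main}.
\end{proof}

The theorem also gives equations for variables of higher type.

\begin{corollary}\label{cor:sections}
In a geometric signature, let $M$ and $Q$ be closed type constants, and let $E$ be a type constant over $M$. Consider a term $\;y:\Pi(x:M)E(x)\vdash t:Q$. For a smooth section $s$ of $E$, put
\[F_s=\big\langle s,\ \lambda x\,\lambda c.\,[(\nabla_xs)^{\mathsf T}c]\big\rangle .\]
Then $t^\bullet(F_s)=\sem t(s)$. For a cotangent vector $c$ at this point, $t_y(F_s)(c)$ is a finite multiset of pairs $(x_i,c_i)$, with $x_i\in M$ and $c_i\in V^*_{s(x_i)}E$. For every smooth family of sections $(s_\varepsilon)_{\varepsilon\in\bR}$ with $s_0=s$,
\[\Big\langle c,\ \frac{d}{d\varepsilon}\Big|_0\sem t(s_\varepsilon)\Big\rangle=\sum_i\Big\langle c_i,\ \frac{d}{d\varepsilon}\Big|_0s_\varepsilon(x_i)\Big\rangle .\]
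\end{corollary}
\begin{proof}
By Lemma~\ref{lm:ehr}, $F_s\sim s$ has a certificate. For it, $\rhd$ is the graph of the map $(x,c')\mapsto\ev_x^*c'$. Multisets are computed stagewise, so at the terminal stage $t_y(F_s)(c)$ is an ordinary finite multiset. Theorem~\ref{th:main} gives $t^\bullet(F_s)=\sem t(s)$ and $\sem t^*c=\sum_i\ev_{x_i}^*c_i$. Evaluate the last equation on the path $d\mapsto s_d$.
\end{proof}

For example, let $E$ be the tangent bundle of the sphere, with the Levi-Civita connection. Fix a point $x_0$, and let $t$ compute $\frac12\|s(x_1)\|^2$, where $x_1=\exp_{x_0}(s(x_0))$. Put $c_1=\langle s(x_1),-\rangle$. On the counter $1$, and up to a zero covector, Dialectica returns the two pairs
\[(x_1,\ c_1)\qquad\text{and}\qquad\big(x_0,\ (T_{s(x_0)}\exp_{x_0})^{\mathsf T}(\nabla_{x_1}s)^{\mathsf T}c_1\big).\]

\paragraph*{Quantifiers and substitution of equals}

Powell's derivation in \cite[Section 2]{Bar} transforms an existential witness by $x\mapsto x^3$, while its backward realiser is the identity. This does not conflict with our results. In G\"odel's clause for $\exists$, the bound variable has no counters, so nothing asks for its derivative. The clause for $\Sigma$ does give it counters, and $\langle f(x),u\rangle^\circ$ sends $\inl c$ to the reverse derivative of $f$ at $c$. Substitution of equals is $\sJ$, which Lemma~\ref{lm:rules}(c) handles. So when quantifiers and equality are read as $\Pi$, $\Sigma$ and $\Id$, over correctly interpreted constants, the correspondence with differentiation persists.

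\section{Future work questions}

Lemma~\ref{lm:ehr} uses geodesics to extend a first-order connection to all infinitesimally close pairs of points. It would be useful to know which connections in an abstract tangent category admit such an extension. They would give non-constant ground families in Section~\ref{sec:cat}.

Finite multisets only denote finite sums of point evaluations, as Corollary~\ref{cor:sections} shows. To admit constants such as integration over a fibre, one would have to replace $\mathcal M$ by a monad of distributions.

Finally, Theorem~\ref{th:main} concerns first derivatives only. Does iterating the dependent transformation compute higher covariant derivatives, and hence curvature?

\appendix
\section{Appendix: the geometric model}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Contexts, substitutions and terms are those of the standard model of $\cE$. So context extension, $\lambda$, pairing and $\rec$ are inherited, with their equations. The formulas for $\tau^\Sigma$, $\tau^\Pi$, $\Id$ and $\sJ$ commute with reindexing, and $\sJ(t)[\sr]=t$ by (C1). It remains to check the connections and to build the universe.

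\medskip\noindent\emph{Sums and products.}
Axiom (C1) is immediate. For (C2), fix paths $p_1,p_2,p_3$ at $\gamma$ and $d\in D$. For $a\in A(\gamma)$, let $q_k=h\circ p_k$. These are paths at $(\gamma,a)$, and we write $q_kd=(p_kd,a_k)$. By (C2) for $A$, we have $\tau_{p_jd,p_kd}\,a_j=a_k$. Therefore
\[\tau^\Sigma_{p_jd,p_kd}(a_j,b)=(a_k,\tau^B_{q_jd,q_kd}\,b),\qquad(\tau^\Pi_{p_jd,p_kd}f)(a_k)=\tau^B_{q_jd,q_kd}\,f(a_j).\]
As $a$ varies, $a_k$ ranges over all of $A(p_kd)$, since $\tau_{\gamma,p_kd}$ is bijective. So (C2) for $\Sigma$ and for $\Pi$ follows from (C2) for $B$ at $q_1,q_2,q_3$.

\medskip\noindent\emph{Identity types.}
Let $(p,\alpha,\beta)$ be a path in $\Gamma.A.A$. The bijection $\tau_{pd,p0}$ preserves and reflects $\approx$. The map $d\mapsto\tau_{pd,p0}\,\alpha d$ is a path at $\alpha0$ in $A(p0)$, and likewise for $\beta$. Hence $\alpha d\approx\beta d$ in $A(pd)$ iff $\alpha0\approx\beta0$ in $A(p0)$. So the truth value of $\Id$ is constant on each class. This gives a unique transport, and the axioms hold because the fibres have at most one element.

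\medskip\noindent\emph{The universe.}
Define a set $\sU$ of codes and a map $\El:\sU\to\cU$ by the following constructors:
\[\begin{array}{lll}
z(\zeta) & \zeta\in Z & \El=G(\zeta)\\
\hat\sN & & \El=\bN\\
\hat\Pi(a,b),\ \hat\Sigma(a,b) & a\in\sU,\ b:\El\,a\to\sU & \El=\prod_x\El(bx),\ \sum_x\El(bx)\\
\hat\Id(a,x,y) & a\in\sU,\ x,y\in\El\,a & \El=\{*\mid x\approx y\}.
\end{array}\]
Formally, $\sU$ is the total space of an inductive family indexed by $\cU$. This family exists because dependent polynomial endofunctors have initial algebras in a locally Cartesian closed category with W-types \cite{GH}, such as $\cE$. The \emph{immediate subcodes} of a code are the $a$ and the $bx$ displayed above. The set $\sU$ is the disjoint sum of the domains of the five constructors, so each class lies in one summand.

The type $\sU$ gets the trivial connection. We need a connection on the family $\El$ over $\sU$ that is \emph{coherent}. This means that its restriction along each constructor is the prescribed one: the connection of $G$, the trivial one, or the one given by $\tau^\Pi$, $\tau^\Sigma$ or $\Id$ from the connections on the subcodes. The decoding equations then hold for types with their connections, by stability under reindexing.

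Call $V\subseteq\sU$ \emph{closed} if it is a union of classes and contains the immediate subcodes of its elements. Coherence makes sense for a connection over a closed $V$. We use the following observation.

\begin{quote}
$(*)$ Let $u$ be $\hat\Pi(a,b)$, $\hat\Sigma(a,b)$ or $\hat\Id(a,x,y)$, and suppose that $\El$ has a connection over $\cl(a)$. If $u'\approx u$, then every immediate subcode of $u'$ is equivalent to an immediate subcode of $u$.
\end{quote}

Indeed, $u'$ has the same constructor as $u$, and its first subcode $a'$ is equivalent to $a$. In the first two cases, let $x'\in\El\,a'$. Apply \eqref{eq:hor} to the family $u'\mapsto\El\,a'$ over $\cl(u)$. It gives $(u',x')\approx(u,\tau_{a',a}x')$. Evaluation preserves $\approx$, so $b'x'\approx b(\tau_{a',a}x')$. This proves $(*)$.

Two coherent connections, over closed sets $V$ and $V'$, agree on $\cl(u)$ for every $u\in V\cap V'$. This follows by induction on $u$. For $z(\zeta)$ and $\hat\sN$ the connection is prescribed outright. Otherwise it is determined on $\cl(u)$ by the connections on the classes of the immediate subcodes of elements of $\cl(u)$. By $(*)$, these are the classes of the immediate subcodes of $u$.

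Consequently all these connections glue to a coherent connection over the union $V_\infty$ of their domains, and $V_\infty$ is closed. We show that every $u$ lies in $V_\infty$, by induction on $u$. Suppose that the immediate subcodes of $u$ lie in $V_\infty$. By $(*)$, so do those of every element of $\cl(u)$, and hence $V_\infty\cup\cl(u)$ is closed. The prescribed formula defines a connection over $\cl(u)$, by the first two parts of this proof. It agrees with the existing one over $V_\infty\cap\cl(u)$, because the latter is coherent. The two glue to a coherent connection over $V_\infty\cup\cl(u)$, so $u\in V_\infty$. Thus $V_\infty=\sU$.
\end{proof}

\end{document}
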